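# The Cost of Bounding the Youla Parameter in the MIMO $\mathcal H_2/\ell_1$ Problem with Unit Circle Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interpolation-free methods for the $\mathcal H_2/\ell_1$ problem add a constraint $\|Q\|_1\le\alpha$ on the Youla parameter. We determine how large $\alpha$ must be, in the worst case, when the problem has zeros on the unit circle. For every rational plant whose $\ell_1$ constraint is strictly feasible, we bound the $\alpha$ needed for a given accuracy. For every prescribed zero structure, we construct a plant that attains this bound up to constants. The bound depends on the multiplicities of the zeros, the rank of the multiplicative group they generate, and the small divisors of that group. The error decays polynomially in $\alpha$ for algebraic data, but it can decay arbitrarily slowly for real data.

## 1 Introduction

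The $\mathcal H_2/\ell_1$ problem asks for the least $\mathcal H_2$ cost of one closed loop channel under an $\ell_1$ bound on another. Salapaka, Khammash and Dahleh [8], following Khammash's scaled-$Q$ approach [6], avoid zero interpolation by imposing $\|Q\|_1\le\alpha$. Their finite dimensional bounds converge to the value $\nu(\alpha)$ of this regularized problem. They show that $\nu(\alpha)$ equals the original value $\mu$ for large $\alpha$ if the factors of the $\ell_1$ channel satisfy rank conditions and have no unit circle zeros. Integrators and undamped modes typically violate the last hypothesis. We ask how large $\nu(\alpha)-\mu$ can then be.

Let the unit circle zeros lie in a finite set $Z\ni1$ that is closed under conjugation. Let $m\ge1$ bound the multiplicities of the zeros common to the two channels, and let $l\ge0$ bound the excess multiplicities in the $\ell_1$ channel (Definition 1). Let $d$ be the rank of the group generated by $Z$, and let $\sigma_k$ be the least nonzero distance from $1$ to a product of $k$ elements of $Z$. For rational, strictly feasible problems, we prove that accuracy of order $k^{-2}$ is reached with $\alpha$ of order

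$$k^{2m-2}\left(k^{d+2}+\sigma_k^{-1}+k^2\sigma_k^{-2l}\right)^m .$$

We also prove that for every $(Z,m,l)$ some plant needs this order for all large $k$. For roots of unity, the worst case error is therefore of order $\alpha^{-1/(2m-1)}$. For $l=0$ and almost every choice of $d$ frequencies, it is of order $\alpha^{-2/(m(d+4)-2)}$.

Vidyasagar [9] showed that unit circle zeros can prevent the $\ell_1$ optimum from being attained, and he studied suboptimal sequences. Estimates of truncation length in $\ell_1$ control are given in [10]. The closest quantitative result we know is due to Dayan and Hartz [5]. For a scalar polynomial $f$ with no zeros in the open disc and largest boundary multiplicity $m\ge1$, they show that $\inf\{\|1-fq\|_2^2:\|q\|_\infty\le\alpha\}$ is of order $\alpha^{-1/m}$. Their problem has no $\ell_1$ constraint, and its exponent does not depend on where the zeros lie. We use two devices that appear there: the classical damping factor $f(\lambda)/f(\rho\lambda)$, and evaluation at a real point near $1$. To our knowledge, no rate in $\alpha$ was known for the constrained problem with unit circle zeros.

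Section 2 defines the zero structure and collects tools from harmonic analysis. Section 3 states the problem and relaxes it. Section 4 proves the two bounds and derives the rates, and Section 5 concludes.

## 2 Preliminaries

We write $y(t)$, $t\ge0$, for a sequence and $\hat y(\lambda)=\sum_t y(t)\lambda^t$ for its transform. Products of sequences are convolutions. The $\ell_1$ norm of a matrix sequence is the largest row sum of the $\ell_1$ norms of its entries. Positive constants $c,C$ may change from line to line. They depend on the problem data and on $(Z,m,l)$, but never on $k$.

### 2.1 System preliminaries

By the Youla parametrization [4], the two channels are

$$\Phi^{ii}=H^{ii}-U^iQV^i,\qquad i=1,2,\quad Q\in\ell_1^{n_u\times n_y}.$$

Throughout, $H^{ii},U^i,V^i$ are real rational with no poles in the closed unit disc. No rank conditions are imposed.

Stacking entries into vectors gives $\phi_i=h_i-T_iq$, where $T_i=(V^i)'\otimes U^i$. Write $h$ and $\phi$ for the vectors containing both channels. Clearing a stable denominator and taking the Smith form yields

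$$\begin{pmatrix}T_1\\T_2\end{pmatrix}=MDW,\qquad M=\begin{pmatrix}M_1\\M_2\end{pmatrix}.$$

Here $M$ is polynomial with a polynomial left inverse $M^+$, the matrix $D=\operatorname{diag}(D_i)$ is polynomial and nonsingular, and $W$ is stable with a stable right inverse. All factors are real. Fix $n_0\ge1$ bounding the degrees of $M$ and $M^+$.

**Definition 1** *Let $Z\ni1$ be a finite subset of the unit circle, closed under conjugation, and let $m\ge1$, $l\ge0$ be integers. The plant has type $(Z,m,l)$ if*

1. *the unit circle zeros of each $D_i$ lie in $Z$ and have multiplicity at most $m$;*
2. *the unit circle zeros of each invariant factor of $M_1$ lie in $Z$ and have multiplicity at most $l$.*

Every rational plant has a type. One may take $l=0$ if, for instance, $T_1=T_2$.

Let $|z|=1$, $z\notin Z$, and let $y$ be in the range of $\hat M_1(z)$. The Smith form of $M_1$ shows that the least norm solution of $\hat M_1(z)b=y$ satisfies

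$$|b|\le C\operatorname{dist}(z,Z)^{-l}|y|.\tag{1}$$

### 2.2 Mathematical preliminaries

Let $\Gamma$ be the multiplicative group generated by $Z$. It is the product of a finite group and $\mathbb Z^d$. Let $S_k$ be the set of products of $k$ elements of $Z$, with $S_0=\{1\}$, and let $\operatorname{len}z=\min\{k:z\in S_k\}$. The sets $S_k$ increase, and $ck^d\le|S_k|\le Ck^d$ for $k\ge1$. Define

$$\sigma_k=\min\{|z-1|:z\in S_k,\ z\neq1\},\qquad N_k=k^{d+2}+\sigma_k^{-1}+k^2\sigma_k^{-2l},$$

with $\sigma_k=1$ if $Z=\{1\}$.

We use three standard facts.

First, suppose the points of a finite subset $S$ of the circle have mutual distances at least $\sigma$. Then, for every interval $I$ of integers,

$$\sum_{z'\in S\setminus\{z\}}|z-z'|^{-2}\le C\sigma^{-2}\quad(z\in S),\qquad \sum_{t\in I}\Big|\sum_{z\in S}c_zz^{-t}\Big|^2\le\Big(|I|+\frac{2\pi}{\sigma}\Big)\sum_{z\in S}|c_z|^2.\tag{2}$$

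The first inequality is elementary, and the second is the large sieve [7].

Second, by Kronecker's theorem [3], for every character $x$ of $\Gamma$ there are integers $t_1<t_2<\cdots$ with $\zeta^{t_i}\to x(\zeta)$ for all $\zeta\in Z$.

Third, taking $x\equiv1$ and $\hat p_n=n^{-1}\sum_{i\le n}\lambda^{t_i}$ gives sequences with

$$\|p_n\|_1=1,\quad\|p_n\|_2\to0,\quad\hat p_n\to1\text{ on }Z,\quad\hat p_n\to0\text{ locally uniformly in }|\lambda|<1.\tag{3}$$

The next lemma provides a kernel of Fejér–Korovkin type and a window, of Ingham type, that integrates it exactly.

**Lemma 1** *Let $k\ge6$, let $j=\lfloor(k-2)/4\rfloor$, and let $N\ge1/\sigma_k$ be an integer.*

*(a) There is $F:\Gamma\to[0,1]$, supported in $S_{2j}$, such that $F(\bar z)=F(z)$, $F(1)=1$, $1-F(\zeta)\le Ck^{-2}$ for $\zeta\in Z$, and $\sum_zF(z)z^t\ge0$ for all integers $t$.*

*(b) There is $w\ge0$, supported in $[0,CN]$, such that $\hat w(1)=1$, $\hat w=0$ on $S_{2j+1}\setminus\{1\}$, $w(t)\le N^{-1}$, and $|w(t)-w(t-1)|\le N^{-2}$.*

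**Proof:** (a) Put $u(y)=\max(j+1-\operatorname{len}y,0)$ and $F(z)=\sum_yu(y)u(yz)/\sum_yu(y)^2$. Then $\sum_zF(z)z^t=|\sum_yu(y)y^t|^2/\sum_yu(y)^2\ge0$, and

$$1-F(\zeta)=\frac{\sum_y(u(y)-u(y\zeta))^2}{2\sum_yu(y)^2}\le\frac{|S_{j+1}|}{2(j/2)^2|S_{\lfloor j/2\rfloor}|}\le Ck^{-2}.$$

The other properties are immediate.

(b) The points of $S=S_{2j+1}$ have mutual distances at least $\sigma_k$. Let $w_0(t)=\max(n-|t|,0)/n^2$ for $t\in\mathbb Z$. On the circle, $0\le\hat w_0(z)\le4/(n|1-z|)^2$. By (2), we can choose $n\le C/\sigma_k$ so that $\sum_{z'\in S\setminus\{z\}}\hat w_0(z/z')\le1/4$ for each $z\in S$. By a Neumann series, the system

$$\sum_{z'\in S\setminus\{1\}}c_{z'}\hat w_0(z/z')=\hat w_0(z),\qquad z\in S\setminus\{1\},$$

has a unique solution, and $\sum|c_z|\le1/3$. The solution is real, with $c_{\bar z}=c_z$. Hence $w_0(t)(1-\sum c_zz^{-t})$ is nonnegative and nonzero, and its transform vanishes on $S\setminus\{1\}$. Normalize it, shift it to $t\ge0$, and convolve it twice with the uniform distribution on $\{0,\dots,N-1\}$. ∎

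The following lemma is a form of a classical construction for lacunary sequences; compare [2, 3].

**Lemma 2** *Let $d\ge1$. There are a character $x$ of $\Gamma$ and $c_0\in(0,1]$ with the following property. For every large power of two $k$, some $z\in S_k$ satisfies $|z-1|=\sigma_k$ and $|x(z)-1|\ge c_0$.*

**Proof:** Let $z_i$ attain $\sigma_{2^i}$, and take $z_i=z_{i-1}$ whenever possible. Each new $z_i$ has length in $(2^{i-1},2^i]$. Since $\sigma_k\to0$, the element $z_i$ has infinite order for large $i$.

Let $n:\Gamma\to\mathbb Z^d$ be the projection. For $z$ of infinite order, $|n(z)|_\infty$ is comparable to $\operatorname{len}z$. So for integers $R\ge2$ and $a\ge0$, at most $C\log R$ distinct vectors $n(z_i)$ have norm in $[R^a,R^{a+1})$.

We construct nested closed cubes $I_a\subset\mathbb R^d$ of side $R^{-a-1}$. Divide $I_a$ into $R^d$ equal subcubes, and let $n$ be one of the vectors with norm in $[R^a,R^{a+1})$. The set $\{\xi:\operatorname{dist}(\xi\cdot n,\mathbb Z)\le R^{-2}\}$ meets $I_a$ in at most $d+2$ slabs. Each slab meets at most $d+3$ subcubes in every column parallel to the largest coordinate of $n$. These vectors therefore exclude at most $CR^{d-1}\log R$ subcubes in total. For a large fixed $R$ some subcube remains, and we call it $I_{a+1}$.

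Take $\xi\in\bigcap I_a$ and $x(z)=e^{2\pi\mathrm i\,\xi\cdot n(z)}$. ∎

## 3 Problem statement

Call $Q$ *feasible* if $\|\Phi^{11}\|_1\le\gamma$. Let $\mu$ be the infimum of $\|\Phi^{22}\|_2^2$ over feasible $Q$, and let $\nu(\alpha)$ be the infimum over feasible $Q$ with $\|Q\|_1\le\alpha$. Strict feasibility means:

**(S)** Some $Q_s\in\ell_1^{n_u\times n_y}$ gives $\|\Phi^{11}\|_1<\gamma$.

The problem is to determine the growth, as $\delta\to0$, of

$$A(\delta)=\inf\{\|Q\|_1:\ Q\text{ feasible},\ \|\Phi^{22}\|_2^2\le\mu+\delta\}.$$

Note that $\nu(\alpha)\le\mu+\delta$ if $\alpha>A(\delta)$, and $\nu(\alpha)\ge\mu+\delta$ if $\alpha<A(\delta)$.

We work with the variable $r=DWq$. For real vector sequences $r,r',r''\in\ell_1$, put

$$J_2(r)=\|h_2-M_2r\|_2^2,\qquad J_1(r',r'')=\max_{\text{rows}}\sum_{i\in\text{row}}\big(\|(h_1-M_1r')_i\|_1+\|(M_1r'')_i\|_1\big),$$

where the rows are those of $\Phi^{11}$. Put $J_1(r)=J_1(r,0)$. For $r=DWq$ we have $J_1(r)=\|\Phi^{11}\|_1$ and $J_2(r)=\|\Phi^{22}\|_2^2$.

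Let $\Lambda_0r$ list the values and derivatives of each $\hat r_i$ at the zeros of $D_i$ in the open disc, as dictated by their multiplicities. Let $\Lambda_1r$ list only the values of each $\hat r_i$ at the unit circle zeros of $D_i$. Set $\mathcal R=\ker\Lambda_0\cap\ker\Lambda_1$. By Hermite interpolation, every real $r\in\ell_1$ has a real polynomial *correction* $e$, of fixed degree, with

$$r-e\in\mathcal R,\qquad\|e\|_1\le C(|\Lambda_0r|+|\Lambda_1r|).\tag{4}$$

Let $f_i=\prod(1-\lambda/\zeta)$, where the product is over the distinct unit circle zeros of $D_i$.

**Lemma 3** *Let $r\in\mathcal R$, with $r_i=f_ig_i$ and $\|g_i\|_1\le B$ for all $i$. For each $L\ge1$ there is $q\in\ell_1$ with*

$$\|DWq-r\|_1\le CB/L,\qquad\|q\|_1\le CBL^{m-1}.$$

*In particular, $DW\ell_1$ is dense in $\mathcal R$.*

**Proof:** Let $\rho=1-1/L$ and $\beta_\zeta=(1-\lambda/\zeta)/(1-\rho\lambda/\zeta)$. Then

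$$\|\beta_\zeta\|_1=2,\qquad\|(1-\lambda/\zeta)(1-\beta_\zeta)\|_1=2/L.\tag{5}$$

Put $\tilde r_i=r_i\,(f_i(\lambda)/f_i(\rho\lambda))^{m-1}$. Telescoping the product and using (5) gives $\|\tilde r-r\|_1\le CB/L$.

Substituting $\rho\lambda$ into the partial fraction expansion of $f_i^{1-m}$ gives $\|f_i(\rho\lambda)^{1-m}\|_1\le CL^{m-1}$. Hence $\tilde r_i$ is $f_i^m$ times a sequence of norm at most $CBL^{m-1}$. The unit circle part of $D_i$ divides $f_i^m$. Dividing out a zero $a$ in the open disc increases the norm by a factor of at most $(1-|a|)^{-1}$ [8, Lemma 4]. The remaining factors of $D_i$ are invertible in $\ell_1$. Thus $\|D^{-1}\tilde r\|_1\le CBL^{m-1}$, and the right inverse of $W$ gives $q$.

Finally, $DW\ell_1\subset\mathcal R$. Truncation and (4) show that polynomials are dense in $\mathcal R$, and the first assertion applies to each of them. ∎

**Lemma 4** *Assume (S).*

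*(a) If $r=DWq$ and $J_1(r)\le\gamma+\eta$ with $\eta\ge0$, then some feasible $Q$ has $\|Q\|_1\le C(1+\|q\|_1)$ and cost at most $J_2(r)+C\eta$.*

*(b) Let $r',r''\in\ell_1$ be real, and put $\varepsilon=|\Lambda_0r'|+|\Lambda_1(r'+r'')|$. If $J_2(r')$ and $\varepsilon$ are bounded by a given constant, then*

$$\mu\le J_2(r')+C\varepsilon+C\,(J_1(r',r'')-\gamma)_+ .$$

**Proof:** For (a), take a convex combination with $Q_s$, giving $Q_s$ the weight $\eta/(\eta+\gamma-\|\Phi^{11}(Q_s)\|_1)$.

By (a) and density, $\mu\le J_2(r)+C(J_1(r)-\gamma)_+$ for every $r\in\mathcal R$. For (b), apply this to $r'+p_nr''$ after the correction (4), and let $n\to\infty$ using (3). ∎

## 4 Matching lower and upper bounds

### 4.1 The lower bound

**Theorem 1** *For every $(Z,m,l)$ there is a plant of that type, with polynomial data and satisfying (S), such that for all large $k$,*

$$A(ck^{-2})\ge c\,k^{2m-2}N_k^m .$$

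**Proof:** Take $x$ and $c_0$ from Lemma 2. If $d=0$, take $x\equiv1$ and $c_0=1$. Let $f=\prod_{\zeta\in Z}(1-\lambda/\zeta)$. Choose a real polynomial $h_0$ with $\hat h_0(1)=0$ and $(1-\zeta)^l\hat h_0(\zeta)=x(\zeta)-1$ on $Z$. For $Q=(q_1\ q_2\ q_3)$, put

$$\varphi=1-f^mq_1,\qquad u=h_0-f^mq_2,\qquad\psi=\varphi+(1-\lambda)^lu,$$

$$\Phi^{11}=(\varphi\ \ \psi\ \ q_3),\qquad\Phi^{22}=(\varphi\ \ u\ \ 1-q_3),\qquad\gamma=5/2.$$

Here $U^i=1$, $D=\operatorname{diag}(f^m,f^m,1)$, $W=M_2=I$, and $M_1$ has invariant factors $1,1,(1-\lambda)^l$. So the plant has the required type. For every $Q$, we have $\hat\varphi=1$ and $\hat\psi=x$ on $Z$.

*Step 1: the value of $\mu$.* Both $\varphi$ and $\psi$ have $\ell_1$ norm at least $1$. Put $\eta=\|\varphi\|_1+\|\psi\|_1-2$. Feasibility forces $\|q_3\|_1\le\frac12-\eta$, so

$$\|\Phi^{22}\|_2^2\ge\tfrac14+\eta+\|\varphi\|_2^2+\|u\|_2^2.\tag{6}$$

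Given $\varepsilon>0$, choose $t\ge0$ with $|\zeta^t-x(\zeta)|\le\varepsilon$ on $Z$. Let $\hat u_0=(\lambda^t-1)(1-\lambda)/(1-\rho\lambda)^{l+1}$. By (5), for $\rho$ close to $1$,

$$\|(1-\lambda)^lu_0-(\lambda^t-1)\|_1\le\varepsilon .$$

Together with $\hat u_0(1)=0$, this gives $|\hat u_0-\hat h_0|\le C\varepsilon$ on $Z$.

Now take $(\varphi,u)=(p_n,p_nu_0)$ with $n$ large. Then $\|\varphi\|_1=1$, $\|\psi\|_1\le1+\varepsilon$, both $\ell_2$ norms are at most $\varepsilon$, and the conditions on $Z$ hold up to $C\varepsilon$. By (4) and density, some $q_1,q_2\in\ell_1$ give $\eta+\|\varphi\|_2^2+\|u\|_2^2\le C\varepsilon$. The choice $q_3=0$ proves (S), and the choice $q_3=\frac12-\eta$ proves $\mu=\frac14$.

For the rest of the proof, let $k$ be a large power of two, let $\epsilon=c_0/10$, and let $\delta=c_1k^{-2}$ with $c_1$ small. Let $Q$ be feasible with cost at most $\mu+\delta$, and put $\alpha=\|Q\|_1$. By (6), each of $\eta$, $\|\varphi\|_2^2$, $\|u\|_2^2$ is at most $\delta$. Let $(y,\chi)$ denote either $(\varphi,1)$ or $(\psi,x)$.

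*Step 2: the conditions on $Z$ propagate to $S_k$.* With $s_t=\operatorname{sign}y(t)$ and $\zeta\in Z$,

$$\sum_t|y(t)|\,|s_t\zeta^t-\chi(\zeta)|^2=2(\|y\|_1-1)\le2\delta .$$

Each $z\in S_k$ is a product of $k+1$ elements $\zeta_i$ of $Z$. Since $k+1$ is odd, $s_tz^t=\prod_i s_t\zeta_i^t$. The triangle and Cauchy–Schwarz inequalities give

$$|\hat y(z)-\chi(z)|\le(k+1)\sqrt{2\delta(1+\delta)}+\delta\le\epsilon/2,$$

provided $c_1$ is small enough.

*Step 3: the bound on $Q$ makes $\hat y$ vary slowly.* We have $y=y_0-(1-\lambda)^m\tilde q$, where $y_0$ is a fixed polynomial with $\hat y_0(1)=1$ and $\|\tilde q\|_1\le C\alpha$. Let

$$L=\max\{\delta^{-1},(\alpha/\delta)^{1/m}\},\qquad\rho=1-1/L.$$

Then $\hat y(\rho)\ge1-C\delta$, so $\sum|y(t)|(1-\rho^t)\le C\delta$. It follows that $\sum|y(t)|\min(1,t/L)\le C\delta$. For $\lambda,z$ on the circle, this implies

$$|\hat y(\lambda)-\hat y(z)|\le C\delta\max(2,L|\lambda-z|).$$

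Put $\Delta=c_2/(\delta L)$, with $c_2\le1$ small. For large $k$ we conclude that

$$|\hat\varphi(\lambda)-1|\le\epsilon,\quad|\hat\psi(\lambda)-x(z)|\le\epsilon\qquad\text{whenever }z\in S_k,\ |\lambda|=1,\ |\lambda-z|\le\Delta.\tag{7}$$

*Step 4: $\Delta^{-1}\ge cN_k$.* If $d=0$, Parseval's identity and (7) at $z=1$ give $\delta\ge c\Delta$. This suffices, because $N_k\le Ck^2$.

If $d\ge1$, let $z_*$ be the point given by Lemma 2. We obtain the three terms of $N_k$ in turn.

- Since $|x(z_*)-1|\ge10\epsilon$, (7) forces $\Delta<|z_*-1|=\sigma_k$.
- The arcs of radius $\Delta/2$ about the points of $S_{k/2}$ are therefore disjoint. Hence $\delta\ge\|\varphi\|_2^2\ge ck^d\Delta$.
- On the arc of radius $\Delta$ about $z_*$, we have $|1-\lambda|\le2\sigma_k$ and $|1-\lambda|^l|\hat u|=|\hat\psi-\hat\varphi|\ge8\epsilon$. Hence $\delta\ge\|u\|_2^2\ge c\Delta\sigma_k^{-2l}$.

Thus $\delta L\ge cN_k$, which exceeds $1$ for large $k$. So $L=(\alpha/\delta)^{1/m}$, and $\alpha=\delta L^m\ge c\,\delta^{1-m}N_k^m$. This proves the theorem for powers of two. The general case follows from the monotonicity of $A$ and $N_k$. ∎

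### 4.2 The upper bound

A nearly optimal response may carry a fixed amount of $\ell_1$ mass at arbitrarily late times. We first cut the response at a time of order $k^2$. We then replace its tail by one that ends by time $CN_k$.

**Lemma 5** *Assume (S). Let $\delta=k^{-2}$, and let $r\in\mathcal R$ satisfy $J_1(r)\le\gamma$ and $J_2(r)\le\mu+\delta$. Then $\|r\|_\infty\le C$, and there is $t_0\in[k^2,Ck^2]$ such that the parts $r^-$ and $r^+$ of $r$ on $[0,t_0)$ and $[t_0,\infty)$ satisfy*

$$J_1(r^-,r^+)\le\gamma+C\delta,\qquad J_2(r^-)\le\mu+C\delta,\qquad|\Lambda_0r^-|\le C\delta,\tag{8}$$

$$\Big|\sum_{t<n}\zeta^tr(t)\Big|\le C\qquad(\zeta\in Z,\ n\le t_0).\tag{9}$$

**Proof:** Put $\phi_i=h_i-M_ir$. Then $\|\phi_1\|_1+\|\phi_2\|_2\le C$, and $r=M^+(h-\phi)$ is bounded. Define

$$E(t)=\sum_{s\ge t}|\phi_2(s)|^2,\qquad a(t)=\sum_{t-n_0\le s<t}|r(s)|.$$

Split $r$ at any time $t\ge k^2$. The sequence $Mr^-$ agrees with $Mr$ before $t$, and its remaining part has norm at most $Ca(t)$. The tail of $h$ is exponentially small in $t$, and so is $\Lambda_0r^-=-\Lambda_0r^+$. Both are therefore $O(\delta)$. Since $a(t)$ is bounded, we obtain

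$$J_1(r^-,r^+)\le\gamma+C(a(t)+\delta),\qquad J_2(r^-)\le\mu-E(t)+C(a(t)+\delta).$$

Lemma 4(b) now gives

$$E(t)\le C(a(t)+\delta).\tag{10}$$

For (8), it suffices to find $t\in[k^2,Ck^2]$ with $a(t)\le C\delta$. Let $\tau_i=k^2+2n_0i$ and $Y_i=E(\tau_i)+\delta$. From $r=M^+(h-\phi)$, for $i\ge1$,

$$a(\tau_i)\le C\big(\varepsilon_i+\sqrt{Y_{i-1}-Y_i}\big),\qquad\varepsilon_i=\sum_{\tau_{i-1}\le s<\tau_i}(|h(s)|+|\phi_1(s)|).$$

Since $\sum\varepsilon_i\le C$, at most $Ck^2$ indices have $\varepsilon_i>\delta$.

Suppose that $\varepsilon_i\le\delta$ and $a(\tau_i)>C_1\delta$, where $C_1$ is a large constant. Then (10) gives $Y_{i-1}\ge Y_i+cY_i^2$. As $Y_i\le C$, it follows that $1/Y_i-1/Y_{i-1}\ge c$. The sequence $1/Y_i$ is nondecreasing and at most $k^2$, so this case also occurs at most $Ck^2$ times. Hence some $i\le Ck^2$ has $a(\tau_i)\le C_1\delta$, and we take $t_0=\tau_i$.

To prove (9), fix $\zeta\in Z$ and $1\le n\le t_0$, and put $b=\sum_{t<n}\zeta^tr(t)$. Since $r$ is bounded,

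$$\sum_{t<n}\zeta^t\phi_i(t)=-\hat M_i(\zeta)b+O(1).\tag{11}$$

In particular, $|\hat M_1(\zeta)b|\le C$.

Let $v$ be a unit vector in $\ker\hat M_1(\zeta)$. Put $u(t)=\operatorname{Re}(v\zeta^{-t})$ for $0\le t<n$, and $u(t)=0$ otherwise. Up to boundary terms of bounded $\ell_1$ norm, $M_iu$ equals $\operatorname{Re}(\hat M_i(\zeta)v\zeta^{-t})$ on $[0,n)$ and vanishes elsewhere. Thus

$$\|M_1u\|_1\le C,\qquad\|M_2u\|_2^2\le Cn,\qquad|\Lambda_0u|\le C.$$

Apply Lemma 4(b) with $r'=r+u/n$ and $r''=-u/n$. It gives

$$\mu\le\mu+\delta-\frac2n\langle\phi_2,M_2u\rangle+\frac Cn,$$

so $\langle\phi_2,M_2u\rangle\le C(1+n\delta)\le C$. Using (11) and varying the phase of $v$, we get $|\langle\hat M_2(\zeta)b,\hat M_2(\zeta)v\rangle|\le C$.

The component of $b$ orthogonal to $\ker\hat M_1(\zeta)$ is bounded. Since $\hat M(\zeta)$ is injective, $\hat M_2(\zeta)$ is injective on that kernel. Taking $v$ along the remaining component of $b$ shows that it too is bounded. ∎

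**Theorem 2** *For every rational plant of type $(Z,m,l)$ that satisfies (S), there is $C$ such that for all $k\ge1$,*

$$A(Ck^{-2})\le C\,k^{2m-2}N_k^m .$$

**Proof:** For $k<6$, use $Q_s$. Otherwise put $\delta=k^{-2}$, $\sigma=\sigma_k$ and $N=\lceil N_k\rceil$. Take a feasible $Q$ of cost at most $\mu+\delta$, and apply Lemma 5 to $r=DWq$. Take $j,F,w$ from Lemma 1, and delay $w$ by $t_0+n_0$. Its support still lies in $[0,CN]$.

*Step 1: the new tail.* Put $\psi=M_1r^+$, so that $\|\psi\|_1\le C$ by (8). For $z\in S_{2j}\setminus Z$, let $b_z$ be the least norm solution of $\hat M_1(z)b=\hat\psi(z)$. For $\zeta\in Z$, let $b_\zeta$ be the least norm solution of

$$\hat M_1(\zeta)b=\hat\psi(\zeta),\qquad b_i=-\hat r^-_i(\zeta)\ \text{ for each $i$ with }\hat D_i(\zeta)=0 .$$

These systems are consistent, because $\hat r^+(z)$ and $\hat r^+(\zeta)$ solve them. By (9), $|b_\zeta|\le C$. By (1) and (2),

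$$|b_z|\le C\sigma^{-l},\qquad\sum_z|b_z|^2\le C(k^d+\sigma^{-2l})\le C\delta N.\tag{12}$$

Indeed, the sum is $O(k^d)$ if $l=0$ and $O(\sigma^{-2l})$ if $l\ge1$. Define

$$B(t)=\sum_zF(z)b_zz^{-t},\qquad r^\sharp(t)=w(t)B(t).$$

Both are real, because $b_{\bar z}=\overline{b_z}$. By (2) and (12), the mean of $|B|^2$ over any interval of length $CN$ is at most $C\delta N$.

*Step 2: the $\mathcal H_2$ cost.* We have $\|r^\sharp\|_2^2\le N^{-2}\cdot CN\cdot\delta N=C\delta$. On the support of $M_2r^\sharp$, the sequence $h_2-M_2r^-$ equals $h_2$, whose tail is $O(\delta)$. Hence $J_2(r^-+r^\sharp)\le\mu+C\delta$.

*Step 3: the $\ell_1$ constraint.* Expanding the convolution gives

$$(M_1r^\sharp)(t)=w(t)\sum_s\psi(s)\sum_zF(z)z^{s-t}+\sum_{s\le n_0}M_1(s)\big(w(t-s)-w(t)\big)B(t-s).$$

The second term has $\ell_1$ norm at most $CN^{-2}\cdot N\sqrt{\delta N}\le C\delta$, since $N\ge k^2$. In the first term, the sum over $z$ is nonnegative, and for every $s$,

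$$\sum_tw(t)\sum_zF(z)z^{s-t}=\sum_zF(z)z^s\hat w(1/z)=1 .$$

So the $i$th entry of the first term has norm at most $\|\psi_i\|_1$. By (8), $J_1(r^-+r^\sharp)\le\gamma+C\delta$.

*Step 4: membership in $\mathcal R$.* For $\zeta\in Z$,

$$\hat r^\sharp(\zeta)=\sum_zF(z)b_z\hat w(\zeta/z)=F(\zeta)b_\zeta=b_\zeta+O(\delta).$$

Thus $|\Lambda_1(r^-+r^\sharp)|\le C\delta$. Also $|\Lambda_0r^\sharp|\le C\delta$, because $r^\sharp$ is bounded and vanishes before time $k^2$. By (4) and (8), a correction $e$ of norm $O(\delta)$ gives a polynomial $r^*=r^-+r^\sharp-e\in\mathcal R$ of degree at most $CN$, with

$$J_1(r^*)\le\gamma+C\delta,\qquad J_2(r^*)\le\mu+C\delta .$$

*Step 5: the polynomials $g_i=r_i^*/f_i$ satisfy $\|g_i\|_1\le CN$.* If $f_i=1$, this holds because $r^*$ is bounded. Otherwise, by partial fractions for $1/f_i$, it suffices to prove that

$$\sum_{t\le CN}\Big|\sum_{s\le t}\zeta^sr^*(s)\Big|\le CN\qquad(\zeta\in Z).\tag{13}$$

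The contributions of $r^-$ and $e$ to the inner sum are bounded, by (9) and (4). So is the contribution of the term $z=\zeta$ in $r^\sharp$. For the other terms, put

$$G(s)=\sum_{z\ne\zeta}F(z)b_z\frac{(\zeta/z)^s}{\zeta/z-1}.$$

Their contribution is

$$\sum_{s\le t}w(s)\big(G(s+1)-G(s)\big)=w(t)G(t+1)-\sum_{s\le t}\big(w(s)-w(s-1)\big)G(s).$$

By (2) and (12), the squared coefficients of $G$ sum to at most $C\sigma^{-2l-2}$. This is at most $CN^2$, because $N\ge\sigma^{-1}+\sigma^{-2l}$. The large sieve then gives $\sum_{s\le CN}|G(s)|\le CN^2$. The bounds on $w$ and its differences now yield (13).

*Step 6: conclusion.* Apply Lemma 3 to $r^*$ with $L=N/\delta$. It gives $q^*$ with $\|DWq^*-r^*\|_1\le C\delta$ and $\|q^*\|_1\le CN(Nk^2)^{m-1}$. Lemma 4(a) restores feasibility at an additional cost of $C\delta$. ∎

### 4.3 Rates of convergence

Define

$$\omega=\limsup_{k\to\infty}\frac{\log(1/\sigma_k)}{\log k},\qquad\tau=\max\{d+2,\ \omega,\ 2+2l\omega\},\qquad\kappa=\frac2{m(\tau+2)-2},$$

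with $\kappa=0$ if $\omega=\infty$. We say that a type has *exact order* $\alpha^{-\kappa}$ if two things hold. Every rational plant of that type satisfying (S) has $\nu(\alpha)-\mu=O(\alpha^{-\kappa})$, and one of them has $\nu(\alpha)-\mu\ge c\alpha^{-\kappa}$ for all large $\alpha$.

**Corollary 1** *Consider rational plants satisfying (S).*

*(a) Every plant of type $(Z,m,l)$ has $\nu(\alpha)-\mu=O(\alpha^{-\kappa'})$ for each $\kappa'<\kappa$. For one such plant, this fails for each $\kappa'>\kappa$.*

*(b) If $Z$ consists of roots of unity, the exact order is $\alpha^{-1/(2m-1)}$, for every $l$.*

*(c) If $l=0$ and $\sigma_k\ge ck^{-d-2}$, the exact order is $\alpha^{-2/(m(d+4)-2)}$. This applies to $Z=\{1,e^{\pm\mathrm i\theta_1},\dots,e^{\pm\mathrm i\theta_d}\}$ for almost every $\theta\in\mathbb R^d$.*

*(d) If the data have algebraic coefficients, then $\nu(\alpha)-\mu=O(\alpha^{-\kappa'})$ for some $\kappa'>0$.*

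*(e) For every positive function $\varepsilon(\alpha)\to0$, there are $\theta$ and a plant of type $(\{1,e^{\pm\mathrm i\theta}\},1,0)$ with $\nu(\alpha)-\mu\ge\varepsilon(\alpha)$ along a sequence $\alpha\to\infty$.*

**Proof:** We have $\limsup\log N_k/\log k=\tau$ and, for finite $\tau$, $2m-2+m\tau=2/\kappa$. So (a) follows from Theorems 1 and 2. The same theorems give the exact order whenever $N_k$ is comparable to $k^\tau$. This holds with $\tau=2$ in (b) and with $\tau=d+2$ in (c). The last assertion of (c) follows from the Borel–Cantelli lemma, since $\sum_{n\in\mathbb Z^d\setminus\{0\}}|n|^{-d-2}<\infty$.

In (d), we may take $Z$ to consist of algebraic numbers. For fixed nonzero algebraic $\zeta_i$, Baker's theory [1] gives $|\prod\zeta_i^{n_i}-1|\ge(2+\max|n_i|)^{-C}$ whenever the left side is nonzero. Hence $\omega<\infty$, and (a) applies.

For (e), choose $\alpha_k\to\infty$ with $\varepsilon(\alpha_k)\le k^{-3}$. Choose $\theta/2\pi$ irrational, with partial quotients growing so fast that $\sigma_k^{-1}\ge k\alpha_k$ for infinitely many $k$. For large such $k$, Theorem 1 gives $A(ck^{-2})>\alpha_k$. Therefore $\nu(\alpha_k)-\mu\ge ck^{-2}\ge\varepsilon(\alpha_k)$. ∎

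## 5 Conclusions

For rational, strictly feasible $\mathcal H_2/\ell_1$ problems with a prescribed unit circle zero structure, we have determined up to constants the worst case bound on the Youla parameter needed for a given accuracy. The finite dimensional programs of [8] make no reference to the zeros, yet the accuracy of their limit depends on the arithmetic of those zeros. When $l=0$, the $\mathcal H_2$ cost masks the small divisors as long as $\omega<d+2$. When $l\ge1$, they always enter the worst case rate for $d\ge1$.

The lower bound concerns the worst plant of each type, and an individual plant may converge faster. The constants depend on the plant and have not been estimated. Determining the exact order for a given plant, and treating problems without strict feasibility, remain open.
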